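# Differential-Privacy Capacity at Finite Composition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privacy capacity, a minimax KL-divergence, gives the best differential-privacy parameter $\varepsilon$ for $k$ queries up to an error $o(k)$. We determine this parameter to within an additive constant, uniformly in $k$ and in $\delta$ between an exponentially small threshold and $1/2$. For all smaller $\delta>0$ the error is $O(\log k)$. The formula is single-letter, and the converse covers arbitrary mechanisms that may differ across queries. We deduce that the second-order term is governed by a finite, positive *privacy dispersion*, and that capacity is achievable exactly when $\delta$ decays subexponentially.**

## I. Introduction and Problem Formulation

A differential privacy (DP) guarantee [2] weakens with each query answered. Alghamdi, Asoodeh, Calmon, Kosut and Sankar [1] found the slowest possible growth rate of $\varepsilon$ when every answer must meet a distortion bound. This rate, the *privacy capacity*, equals a minimax KL-divergence $K$.

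We sharpen their theorem to a formula valid at each number $k$ of compositions. Let $R(\lambda)$ be the minimax Rényi divergence of order $1+\lambda$, and let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. We prove that the best $\varepsilon$ among all mechanisms is

$$B_k(\delta):=\inf_{\lambda>0}\left\{kR(\lambda)+\frac{z_\delta^2}{2\lambda}\right\}\tag{1}$$

up to an error that is $O(1)$ throughout the capacity-achieving regime and $O(\log k)$ beyond it.

### A. Primitives of Differential Privacy

Fix a dimension $m$, a sensitivity $s>0$, and utility parameters $\alpha,C>0$. A mechanism is a Markov kernel $W$ on $\mathbb R^m$, with output law $W_x$ at query value $x$. The admissible mechanisms form the set

$$\mathscr R(\alpha,C):=\Big\{W:\ \sup_x\int\|y-x\|^\alpha\,dW_x(y)\le C\Big\}.$$

Suppose that $\mathbf W=(W^1,\dots,W^k)$ are run independently on $k$ non-adaptive queries. The result is $(\varepsilon,\delta)$-DP for all queries of sensitivity at most $s$ exactly when $\delta$ is at least

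$$\delta_{\mathbf W}(\varepsilon):=\sup_{\|x_j-x_j'\|\le s}\ \sup_{\Omega}\Big\{\Big(\bigotimes_jW^j_{x_j}\Big)(\Omega)-e^{\varepsilon}\Big(\bigotimes_jW^j_{x_j'}\Big)(\Omega)\Big\}.\tag{2}$$

For identical mechanisms, this is the universal composition curve of [1].

### B. Optimal Composition Curve

**Definition 1.** The *optimal composition curve* is

$$\varepsilon_k^\star(\delta):=\inf\{\varepsilon\ge0:\ \delta_{\mathbf W}(\varepsilon)\le\delta\text{ for some }W^1,\dots,W^k\in\mathscr R(\alpha,C)\}.$$

The mechanisms may be distinct, non-additive, and dependent on $(k,\delta)$.

### C. Motivation: What Capacity Leaves Undetermined

Capacity does not depend on $\delta$, so it cannot measure the price of lowering $\delta$. It also gives no rate of convergence in $k$. The conclusion of [1] asks how fast $\delta$ can decay at capacity, and what happens when distinct mechanisms are composed. Both questions are contained in the following one.

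**Problem 1.** *How does $\varepsilon_k^\star(\delta)$ depend jointly on $k$ and $\delta$?*

### D. Related Literature

The closest result is [1, Theorem 1], which builds on [3], [4]. We take two ideas from those works: averaging a mechanism into an additive one, and smoothing noise by convolution. In [1], smoothing makes the variance of the privacy loss finite. That variance is not controlled as the smoothing is removed, so no second-order term results. Our main new step, inequality (9), turns smoothing into a tail bound for the *unsmoothed* optimizers.

Gilani et al. [5] design scalar noise by minimizing the worst-case Rényi divergence, tuning its order through the moments accountant [6], [7]. This gives the upper bound (1) with $\log(1/\delta)$ in place of $z_\delta^2/2$. We know of no earlier matching converse. For fixed $\delta$, our result shows that this bound exceeds the optimum by order $\sqrt k$.

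Central-limit and saddle-point accountants [8]–[10] analyze a *given* mechanism under moment assumptions. We optimize over all mechanisms and make no such assumptions on the privacy loss. Our Lemma 6 uses the classical combination of tilting and the Berry–Esseen theorem, as in [10], [11], and has the form of the binomial bounds in [12]. We claim no novelty for that tool.

The notion of dispersion is modeled on channel coding [13]. Its formula has the shape of the marginal value of a game [14], and its proof uses a strict-convexity argument in the spirit of [15].

**Notation.** We write $D_{1+\lambda}$ for the Rényi divergence, $D=D_1$, and $\mathrm V(P\|Q)=\operatorname{Var}_P(\log dP/dQ)$. The translate of a law $p$ by $a$ is $T_ap$, and shifts always satisfy $\|a\|\le s$. The standard normal density and tail are $\varphi$ and $\bar\Phi$, so $\bar\Phi(z_\delta)=\delta$. All constants depend only on $(m,s,\alpha,C)$. The constant $M$ may change from line to line.

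## II. Main Result: The Optimal Curve Is Determined by the Minimax Rényi Divergence

### A. Minimax Rényi Divergence

**Definition 2.** For $\lambda\ge0$, let

$$R(\lambda):=\inf_{W\in\mathscr R(\alpha,C)}\ \sup_{\|x-x'\|\le s}D_{1+\lambda}(W_x\|W_{x'}).\tag{3}$$

The function $R$ is nondecreasing, and $K:=R(0)$ is the capacity $\mathrm{KL}^\star(\alpha,C)$ of [1].

### B. Definition of Privacy Dispersion

Let $\mathcal P(c)$ be the set of spherically symmetric laws $p$ with cost $\int\|y\|^\alpha dp\le c$. Let $\mathcal M$ be the set of laws of a random shift. Both sets are convex and weakly compact. The optimal noises and the least favorable shift laws are

$$\mathcal P^\star:=\Big\{p\in\mathcal P(C):\sup_aD(p\|T_ap)=K\Big\},$$

$$\mathcal M^\star:=\Big\{\mu\in\mathcal M:\inf_{p\in\mathcal P(C)}\int D(p\|T_ap)\,d\mu(a)=K\Big\}.$$

They are nonempty by Lemmas 1 and 3 below.

**Definition 3.** The *privacy dispersion* is

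$$V:=\sup_{\mu\in\mathcal M^\star}\ \inf_{p\in\mathcal P^\star}\int\mathrm V(p\|T_ap)\,d\mu(a).\tag{4}$$

*Remark 1.* The variance is averaged over $\mu$, which plays the role of a capacity-achieving input distribution. In contrast, [1, Assumption 1] concerns the largest variance over all shifts.

### C. Statement of the Main Theorem

**Theorem 1.** *There are constants $E_0>0$ and $M<\infty$ such that, for all $k\ge1$ and $\delta\in(0,1/2]$,*

$$\big|\varepsilon_k^\star(\delta)-B_k(\delta)\big|\le\begin{cases}M,&\delta\ge e^{-kE_0},\\ M\log(2k),&\delta<e^{-kE_0}.\end{cases}\tag{5}$$

*The upper bounds on $\varepsilon_k^\star$ are attained by i.i.d. additive noise with a spherically symmetric density depending on $(k,\delta)$. Moreover, $0<V<\infty$ and*

$$R(\lambda)=K+\tfrac12V\lambda+o(\lambda)\qquad\text{as }\lambda\downarrow0.\tag{6}$$

Thus distinct mechanisms improve on identical ones by at most the order of the error in (5). The theorem also determines the dependence on $\delta$.

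**Corollary 1.** *Let $\delta_k\in(0,1/2]$.*

1. *If $\log(1/\delta_k)=o(k)$, for instance if $\delta_k$ is constant, then*
$$\varepsilon_k^\star(\delta_k)=kK+(1+o(1))\sqrt{kV}\,z_{\delta_k}+O(1).$$
2. *If $\frac1k\log(1/\delta_k)\to E\in(0,\infty)$, then*
$$\tfrac1k\varepsilon_k^\star(\delta_k)\to\mathcal E(E):=\inf_{\lambda>0}\{R(\lambda)+E/\lambda\}>K.$$
3. *We have $\frac1k\varepsilon_k^\star(\delta_k)\to K$ if and only if $\log(1/\delta_k)=o(k)$.*

*Proof.* We have $B_k(\delta)=k\,\mathcal E(z_\delta^2/2k)$, and $\mathcal E$ is concave and nondecreasing. By (6) and the monotonicity of $R$, we get $\mathcal E(0)=K$ and $\mathcal E(E)=K+(1+o(1))\sqrt{2VE}$ as $E\downarrow0$. Also $z_\delta^2/2\le\log(1/\delta)$, and the ratio of the two sides tends to $1$ as $\delta\to0$. All three claims now follow from (5). □

*Remark 2.* Theorem 1 contains [1, Theorem 1]. The converse there follows from $B_k\ge kK$. For any rate $r>K$, (6) provides $\lambda>0$ with $R(\lambda)<r$. By the moments accountant [6], [7], one fixed noise attaining $R(\lambda)$ then achieves rate $r$ with $\delta_k=e^{-k\lambda(r-R(\lambda))}$.

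## III. Proof of the Main Theorem

We prove (6) first, and then the two sides of (5). Lemmas 1, 4 and 5 are proved in the Appendix.

### A. Preliminary Results

We use three standard facts.

- Every $f$-divergence is jointly convex, jointly weakly lower semicontinuous, and nonincreasing under data processing [16].
- *Minimax theorem* [17]. Let $X$ be compact and convex, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.
- *Berry–Esseen theorem* [18]. If independent centered variables $X_j$ have total variance $\sigma^2$, the distribution function of their sum is uniformly within $\sigma^{-3}\sum_j\mathbb E|X_j|^3$ of that of $\mathcal N(0,\sigma^2)$.

For $p\in\mathcal P(c)$ and $\mu\in\mathcal M$, consider the two laws $\mu(da)p(dy)$ and $\mu(da)T_ap(dy)$. Let $J_\lambda(p,\mu)$ be their $f$-divergence for $f_\lambda(r)=(r^{1+\lambda}-r)/\lambda$, where $f_0(r)=r\log r$. It is affine in $\mu$. When it is finite, the *privacy loss* $L$ of $(p,\mu)$ is the log-likelihood ratio under the first law, and

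$$J_0=\mathbb EL,\qquad J_\lambda=\frac{\mathbb Ee^{\lambda L}-1}{\lambda}.\tag{7}$$

We identify a shift with its point mass. Then $D_{1+\lambda}(p\|T_ap)=\Lambda_\lambda(J_\lambda(p,a))$, where $\Lambda_\lambda(x)=\lambda^{-1}\log(1+\lambda x)$ and $\Lambda_0(x)=x$.

The reflection $(a,y)\mapsto(a,a-y)$ exchanges the two laws, so $\mathbb E\phi(-L)=\mathbb E[\phi(L)e^{-L}]$ for $\phi\ge0$. Consequently,

$$\mathbb P(L<-x)\le e^{-x},\qquad \mathbb E[e^L;L\le0]\ge\tfrac12\mathbb Ee^{-2|L|}\ge\tfrac12e^{-2\mathbb EL-4}.\tag{8}$$

The second claim uses $\mathbb E[e^L;L\le0]=\mathbb E[e^{-2L};L\ge0]$, Jensen's inequality, and $\mathbb E|L|\le\mathbb EL+2$.

Define

$$J_\lambda^\star(c):=\min_{p\in\mathcal P(c)}\sup_aJ_\lambda(p,a),\qquad G_\lambda(\mu,c):=\min_{p\in\mathcal P(c)}J_\lambda(p,\mu),$$

and $R(\lambda,c):=\Lambda_\lambda(J^\star_\lambda(c))$. The minima exist by compactness. We omit $c$ when $c=C$, which the next lemma shows is consistent with (3).

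**Lemma 1 (Additive noise suffices).** *Any $W^1,\dots,W^k\in\mathscr R(\alpha,C)$ can be replaced by additive noises $p_1,\dots,p_k\in\mathcal P(C)$ without increasing the curve (2). Moreover, $R(\lambda)=R(\lambda,C)$ and $K>0$.*

Call $p$ *$\tau$-bounded* if $p\le e^\tau T_ap$ for every shift $a$. Such a law has a density, as averaging over $a$ shows, and its privacy losses satisfy $|L|\le\tau$. The property is preserved by mixtures, weak limits, and convolution with any law.

Set

$$\beta=m+\alpha+2,\qquad\gamma=\min(\alpha,1)/\beta,\qquad\rho=\gamma/2,\qquad t_0=\rho/12.$$

Let $g_\tau$ have density proportional to $(1+\|y\|/\theta)^{-\beta}$, where $\theta=s/(e^{\tau/\beta}-1)$. By the triangle inequality, $g_\tau$ is $\tau$-bounded. Fix $\tau_0\ge1$ with $g_{\tau_0}\in\mathcal P(C/2)$. In particular, $R(\lambda,c)\le\tau_0$ for all $\lambda$ and all $c\ge C$. Let $d$ be the bounded-Lipschitz metric, which metrizes weak convergence.

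**Lemma 2 (Smoothing).** *Let $c\in[C,2C]$, $p\in\mathcal P(c)$ and $\tau\ge\tau_0$. Then $p*g_\tau\in\mathcal P(c+M_0e^{-\gamma\tau})$ for a constant $M_0$. There is also $p^\tau\in\mathcal P(c)$ with $d(p,p^\tau)\le Me^{-\gamma\tau}$ such that*

$$J_\lambda(p^\tau,\mu)\le J_\lambda(p,\mu)-\mathbb P(L>\tau+2)+Me^{-\gamma\tau}\tag{9}$$

*for all $\mu$ and $\lambda\in[0,1]$ with $J_\lambda(p,\mu)<\infty$. Here $L$ is the loss of $(p,\mu)$. Both $p*g_\tau$ and $p^\tau$ are $\tau$-bounded and have Lipschitz log-densities.*

*Proof.* The law $g_\tau$ is a fixed law, with finite moments of orders $1$ and $\alpha$, scaled by $\theta\le Me^{-\tau/\beta}$. Convolution therefore gives cost at most $c+\eta$, where $\eta=M_0e^{-\gamma\tau}$. This follows from subadditivity if $\alpha\le1$ and from Minkowski's inequality otherwise. Put

$$p^\tau=(1-w)\,p*g_\tau+w\,g_{\tau_0},\qquad w=\frac{\eta}{\eta+C/2}.$$

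Its cost is at most $c$, and $d(p,p^\tau)\le M\theta+2w$. The last claim of the lemma is inherited from $g_\tau$ and $g_{\tau_0}$.

Let $f$ equal $f_\lambda$ on $[0,e^\tau]$ and follow its tangent line afterwards. Since $f_\lambda''(r)\ge1/r$ for $r\ge1$,

$$f_\lambda(r)-f(r)\ge r(\log r-\tau-1)_+\ge r\,\mathbf 1\{\log r>\tau+2\}.$$

The likelihood ratio for $p*g_\tau$ is at most $e^\tau$, so its $f_\lambda$- and $f$-divergences agree. Data processing for $f$ now gives

$$J_\lambda(p*g_\tau,\mu)\le J_\lambda(p,\mu)-\mathbb P(L>\tau+2).$$

By convexity, mixing in $g_{\tau_0}$ adds at most $we^{\tau_0}$. □

Inequality (9) says that a noise whose loss has a heavy tail can be improved. Optimal noise must therefore have a light tail.

**Lemma 3 (Tails and duality).** *Let $c\in[C,2C]$, $\lambda\in[0,1]$, $\mu\in\mathcal M$ and $p\in\mathcal P(c)$.*

*(a) If $p$ attains $G_\lambda(\mu,c)$, then $\mathbb Ee^{\rho L}\le M$. If instead $p$ is $\tau$-bounded, then*

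$$\mathbb Ee^{\rho L}\le M+e^{\rho\tau}\big(J_\lambda(p,\mu)-G_\lambda(\mu,c)\big).\tag{10}$$

*(b) The map $G_\lambda(\cdot,c)$ is upper semicontinuous, with maximum $J_\lambda^\star(c)$.*

*Proof.* (a) Let $\Delta=J_\lambda(p,\mu)-G_\lambda(\mu,c)$. By (9), $\mathbb P(L>x)\le\Delta+Me^{-\gamma x}$ for all $x\ge0$. Integrate against $\rho e^{\rho x}dx$, over $[0,\infty)$ in the first case and over $[0,\tau]$ in the second.

(b) By (9), $G_\lambda(\cdot,c)$ is the infimum over $p$ and $\tau$ of the maps $J_\lambda(p^\tau,\cdot)$. These are continuous because the log-densities are Lipschitz. Clearly $G_\lambda(\cdot,c)\le J^\star_\lambda(c)$. Apply the minimax theorem to $J_\lambda$ on the $\tau$-bounded members of $\mathcal P(c)$, and then use (9). This gives $J^\star_\lambda(c)\le\max_\mu G_\lambda(\mu,c)+Me^{-\gamma\tau}$. Let $\tau\to\infty$. □

The extra cost of smoothing can be removed uniformly in the Rényi order.

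**Lemma 4 (Cost repair).** *There is $\eta_0>0$ with the following property. Let $\lambda>0$, $0\le\eta\le\eta_0$, and $q\in\mathcal P(C+\eta)$ with $\sup_aD_{1+\lambda}(q\|T_aq)\le\tau_0$. Then there is $q'\in\mathcal P(C)$ for which this supremum is larger by at most $M\eta$. If $q$ is $\tau$-bounded with $\tau\ge\tau_0$, then $q'$ is $(\tau+2)$-bounded. In particular,*

$$R(\lambda,C+\eta)\ge R(\lambda)-M\eta.\tag{11}$$

Finally, we need an accountant. Let $L_1,\dots,L_k$ be independent losses of pairs $(q_j,\mu_j)$, where each $q_j$ is $\tau$-bounded and $\tau\ge1$. Write

$$\psi_j(t)=\log\mathbb Ee^{tL_j},\qquad H_j=\mathbb Ee^{\rho L_j},\qquad H=\frac1k\sum_jH_j.$$

The ratio $\psi_j(t)/t$ is nondecreasing and is at least $\mathbb EL_j\ge0$. For $\delta\in(0,1/2]$, define $\hat\varepsilon\in\mathbb R$ and $b$ by

$$\mathbb E\big(1-e^{\hat\varepsilon-\sum_jL_j}\big)_+=\delta,\qquad b=\inf_{t>0}\frac{\sum_j\psi_j(t)+z_\delta^2/2}{t}.\tag{12}$$

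The expectation is continuous in $\hat\varepsilon$ and strictly decreasing while positive, so $\hat\varepsilon$ is well defined. For deterministic shifts, this expectation is the inner supremum in (2). For random shifts, it is an average of such suprema.

**Lemma 5 (Accounting).** *(a) We always have $|\hat\varepsilon-b|\le M\tau$.*

*(b) There is a constant $E_1>0$ such that $|\hat\varepsilon-b|\le M\sqrt H$ whenever $z_\delta^2/2\le kE_1$ and at least half of the indices satisfy*

$$\mathbb EL_j\le4\tau_0\quad\text{and}\quad\psi_j(t_0)\ge t_0K/2.\tag{13}$$

### B. Proof of the Dispersion Formula

Let $(p,\mu)\in\mathcal P^\star\times\mathcal M^\star$. Then $D(p\|T_ap)=K$ for $\mu$-almost every $a$, so the integral in (4) equals $v(p,\mu):=\mathbb EL^2-K^2$. Since $p$ attains $G_0(\mu)$, Lemma 3(a) and (8) give

$$\tfrac12K^2e^{-2K-4}\le K^2\,\mathbb P(L\le0)\le v(p,\mu)\le M.$$

Hence $0<V<\infty$.

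For $0<\lambda\le t_0$, Taylor's theorem and (8) give

$$-\lambda^2\le J_\lambda-\mathbb EL-\tfrac\lambda2\mathbb EL^2\le M\lambda^2.\tag{14}$$

The left inequality holds whenever $J_\lambda<\infty$, and the right one whenever $\mathbb Ee^{\rho L}$ is bounded by a constant. Applying the latter to a minimizer of $J_0(\cdot,\mu)$, and using Lemma 3, yields

$$G_\lambda(\mu)\le G_0(\mu)+M\lambda,\qquad K\le J^\star_\lambda\le K+M\lambda.\tag{15}$$

*Claim. If $(p_n,\mu_n)\to(p,\mu)$ weakly and $J_0(p_n,\mu_n)\to J_0(p,\mu)<\infty$, then the losses converge in distribution.*

To see this, let $\phi$ be smooth and compactly supported. For small $\zeta>0$, both functions $r\log r\pm\zeta r\phi(\log r)$ are convex. Lower semicontinuity of the two resulting divergences gives $\liminf_n(\pm\mathbb E\phi(L_n))\ge\pm\mathbb E\phi(L)$. This proves the claim.

Put $v_\lambda=2(J_\lambda^\star-K)/\lambda-K^2$, and take any sequence $\lambda\downarrow0$. Let $p_\lambda$ attain $J^\star_\lambda$ and let $\mu_\lambda$ maximize $G_\lambda$. Pass to a subsequence along which $p_\lambda\to\bar p$ and $\mu_\lambda\to\bar\mu$. By (15) and semicontinuity, $\bar p\in\mathcal P^\star$ and $\bar\mu\in\mathcal M^\star$.

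*Lower bound.* For $\mu\in\mathcal M^\star$, we have $K\le J_0(p_\lambda,\mu)\le J_\lambda(p_\lambda,\mu)\le J_\lambda^\star\to K$. The claim, Fatou's lemma and (14) give $\liminf v_\lambda\ge v(\bar p,\mu)$. Taking the supremum over $\mu$ gives $\liminf v_\lambda\ge V$.

*Upper bound.* Fix $p\in\mathcal P^\star$, and let $q_\lambda$ minimize $J_0(q,\mu_\lambda)+d(q,p)$ over $q\in\mathcal P(C)$. Comparison with $q=p$, together with (15), gives

$$K-M\lambda\le J_0(q_\lambda,\mu_\lambda)\le K-d(q_\lambda,p).$$

Thus $q_\lambda\to p$, and the claim applies with limit $(p,\bar\mu)$.

Now compare with $q=(q_\lambda)^\tau$. By Lemma 2, the loss of $(q_\lambda,\mu_\lambda)$ satisfies $\mathbb P(L>\tau+2)\le Me^{-\gamma\tau}$ for all $\tau\ge\tau_0$. Hence $\mathbb Ee^{\rho L}\le M$, and with (8) the second moments converge. By (14),

$$J^\star_\lambda=G_\lambda(\mu_\lambda)\le J_\lambda(q_\lambda,\mu_\lambda)\le K+\tfrac\lambda2\big(v(p,\bar\mu)+K^2\big)+o(\lambda).$$

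Taking the infimum over $p$ gives $\limsup v_\lambda\le V$.

Therefore $v_\lambda\to V$. Since $R(\lambda)=J_\lambda^\star-\frac\lambda2(J^\star_\lambda)^2+O(\lambda^2)$, we obtain (6). □

### C. Proof of the Finite-Composition Formula: Converse

Write $B=B_k(\delta)$ and $z=z_\delta$. Both $B$ and $\varepsilon_k^\star(\delta)$ lie in $[0,k\tau_0]$, as the noise $g_{\tau_0}$ shows. We may therefore assume that $k$ exceeds any given constant. Set $\tau=\gamma^{-1}\log k$, so that $e^{-\gamma\tau}=1/k$ and $e^{\rho\tau}=\sqrt k$.

By (6), there is $t_1\in(0,t_0)$ with $R(t_1)<R(t_0)$. Choose $E_0\in(0,E_1]$ with $R(t_1)+E_0/t_1<R(t_0)$. Then

$$\delta\ge e^{-kE_0}\quad\Longrightarrow\quad z^2/2\le kE_1\ \text{ and }\ B<kR(t_0).\tag{16}$$

Given any admissible mechanisms, take $p_j$ from Lemma 1 and put $q_j=p_j*g_\tau$. Convolution is post-processing. Hence $\delta_{\mathbf W}(\varepsilon)\le\delta$ implies $\varepsilon\ge\hat\varepsilon$ for the pairs $(q_j,\mu_j)$, whichever shift laws $\mu_j$ we choose. Each $q_j$ lies in $\mathcal P(c)$ with $c=C+M_0/k$. By (11), there is a constant $M_1$ with $kR(t,c)\ge kR(t)-M_1$ for all $t>0$.

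*All $\delta$.* Consider

$$\sum_j\psi_j(t)+z^2/2-t(B-M_1).$$

This is continuous and concave in $(\mu_1,\dots,\mu_k)$, and convex in $t\ge0$. For each $t$ its maximum is nonnegative, because $\max_{\mu_j}\psi_j(t)\ge tR(t,c)$. By the minimax theorem, one choice of shift laws makes it nonnegative for all $t$. For that choice $b\ge B-M_1$, and Lemma 5(a) gives $\hat\varepsilon\ge B-M\log k$.

*The range $\delta\ge e^{-kE_0}$.* We repeat the argument with a penalty on $H$. Restrict each $\mu_j$ to the compact convex set on which $\psi_j(t_0)\ge t_0K/2$.

For $t\in(0,t_0]$, take every $\mu_j$ to be a maximizer $\mu$ of $G_t(\cdot,c)$. This choice is allowed, because

$$\psi_j(t_0)/t_0\ge\psi_j(t)/t\ge R(t,c)\ge K/2.$$

Let $\Delta_j=J_t(q_j,\mu)-J^\star_t(c)\ge0$. Between these two values, the slope of $\Lambda_t$ is at least $e^{-t\tau}\ge k^{-1/2}$. Hence (10) gives

$$\frac{\psi_j(t)}t\ge R(t,c)+\frac{\Delta_j}{\sqrt k}\ge R(t)+\frac{H_j-M_2}{k}\tag{17}$$

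for a constant $M_2$. It follows that

$$\sum_j\psi_j(t)+z^2/2-t(B-M_2+H)$$

has a nonnegative maximum for each $t\in[0,t_0]$. The same holds for $t>t_0$: use the shift laws chosen for $t_0$, the monotonicity of $\psi_j(t)/t$, and (16).

Since $H$ is continuous and affine in the shift laws, the minimax theorem applies again. It provides allowed shift laws with $b\ge B-M_2+H$.

If at least half of the indices have $\mathbb EL_j\le4\tau_0$, Lemma 5(b) gives

$$\hat\varepsilon\ge B-M_2+H-M\sqrt H\ge B-M_2-M^2/4.$$

Otherwise $b\ge\sum_j\mathbb EL_j\ge2k\tau_0\ge B+k\tau_0$, and Lemma 5(a) gives $\hat\varepsilon\ge B$ for large $k$. □

### D. Proof of the Finite-Composition Formula: Achievability

Keep $\tau=\gamma^{-1}\log k$. It suffices to find one noise in $\mathcal P(C)$ and bound $\hat\varepsilon$ for every sequence of deterministic shifts $a_1,\dots,a_k$. Choose $\lambda>0$ with $kR(\lambda)+z^2/(2\lambda)\le B+1$.

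*All $\delta$.* Convolve a noise attaining $R(\lambda)$ with $g_\tau$, and apply Lemma 4. The result is a $(\tau+2)$-bounded member of $\mathcal P(C)$ whose divergences of order $1+\lambda$ are at most $R(\lambda)+M/k$. Thus $b\le B+M$ for all shifts, and Lemma 5(a) gives $\hat\varepsilon\le B+M\log k$.

*The range $\delta\ge e^{-kE_0}$.* By (16), we may take $\lambda<t_0$. On the $\tau$-bounded members of $\mathcal P(C)$, consider the penalized objective

$$F(q,\mu)=J_\lambda(q,\mu)+\frac1kJ_\rho(q,\mu).$$

For a given $\mu$, let $p$ attain $G_\lambda(\mu)$. Lemma 3 gives $J_\lambda(p,\mu)\le J^\star_\lambda$ and $J_\rho(p,\mu)\le M$. By (9), $F(p^\tau,\mu)\le J^\star_\lambda+M/k$. The minimax theorem therefore provides a single $\tau$-bounded $q\in\mathcal P(C)$ with $F(q,a)\le J^\star_\lambda+M/k$ for every shift $a$.

Use this noise for every query. We have $J_\rho(q,a_j)\ge H_j-1$. The function $\Lambda_\lambda$ is concave, and its slope at $J^\star_\lambda$ lies in $[e^{-\tau_0},1]$. Hence

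$$\frac{\psi_j(\lambda)}\lambda\le R(\lambda)+\frac{M-e^{-\tau_0}H_j}{k}.\tag{18}$$

In particular, $b\le B+M-e^{-\tau_0}H$, and $\mathbb EL_j\le4\tau_0$ for all $j$.

If at least half of the indices have $\psi_j(\lambda)/\lambda\ge K/2$, they satisfy (13). Lemma 5(b) then gives

$$\hat\varepsilon\le B+M-e^{-\tau_0}H+M\sqrt H,$$

which exceeds $B$ by at most a constant. Otherwise, (18) and $R(\lambda)\ge K$ give $b\le B+M-kK/4$. Lemma 5(a) then gives $\hat\varepsilon\le B$ for large $k$. This completes the proof of Theorem 1. □

## IV. Concluding Remarks

Theorem 1 reduces the $o(k)$ uncertainty in the capacity theorem to a constant. Under a common utility bound, it answers both questions left open in [1]. Distinct mechanisms gain only $O(1)$ in the capacity regime, and that regime consists exactly of the subexponential sequences $\delta_k$.

The moments accountant remains valid for adaptively chosen queries [6], [7], and our converse applies to them a fortiori. Corollary 1 therefore also holds under adaptive composition whenever $\delta_k\to0$. We do not determine the adaptive second-order term at fixed $\delta$. We also leave open whether the logarithm in (5) is needed for very small $\delta$, and we have not optimized the constants.

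## Appendix

### A. Proof of Lemma 1

We follow the averaging method of [3], [4]. Fix $W\in\mathscr R(\alpha,C)$. Let $X_n$ be uniform on the ball of radius $n$, and let $U$ be an independent uniform orthogonal matrix. Let $p_{n,a}$ be the law of $U(Y-X_n)$, where $Y\sim W_{X_n+U^{-1}a}$.

Then $p_{n,0}\in\mathcal P(C)$, so $p_{n,0}\to p\in\mathcal P(C)$ along a subsequence. The total variation distance between $(X_n+U^{-1}a,U)$ and $(X_n,U)$ tends to zero. Hence so does the distance between $p_{n,a}$ and $T_ap_{n,0}$, and $p_{n,a}\to T_ap$ for every $a$.

Given $(X_n,U)$, the two laws defining $(p_{n,0},p_{n,a})$ are images under one map of some $(W_x,W_{x'})$ with $\|x-x'\|\le s$. By data processing, convexity and lower semicontinuity, each $f$-divergence of $(p,T_ap)$ is at most its worst-case value for $W$. This gives $R(\lambda)=R(\lambda,C)$.

Use independent copies of $(X_n,U)$ for $W^1,\dots,W^k$. The same argument applies to the product laws with $f(r)=(r-e^\varepsilon)_+$, which proves the claim about (2). Finally, $K$ is attained and no probability law is invariant under a nonzero shift, so $K>0$. □

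### B. Proof of Lemma 4

For $\lambda\le1$, mix $q$ with $g_{\tau_0}$, giving the latter weight $\eta/(\eta+C/2)$. The cost becomes at most $C$, and each $J_\lambda$ increases by at most $M\eta$. The claim follows because $\Lambda_\lambda$ is increasing and $1$-Lipschitz.

For $\lambda>1$, take $\eta_0\le C$ and let $\Omega=\{y:\|y\|^\alpha\le4C\}$, so that $q(\Omega)\ge1/2$. Data processing applied to $D(q\|T_aq)\le\tau_0$ gives

$$q(\Omega'-a)\ge\exp\big(-(\tau_0+\log2)/q(\Omega')\big)$$

for every set $\Omega'$ of positive mass. A bounded number of shifts moves $\Omega$ off itself. Hence $q(\Omega^c)\ge\pi_1$ for a constant $\pi_1>0$.

Let $w=\eta/(3C\pi_1)$, which is at most $1/2$ for small $\eta_0$. Multiply $q$ by $1-w$ on $\Omega^c$. This lowers $\int(\|y\|^\alpha-C)\,dq$ by at least $\eta$, so the renormalized law $q'$ lies in $\mathcal P(C)$.

We have $1-w\le dq'/dq\le(1-w)^{-1}$. Thus the boundedness parameter increases by at most $2$, and $D_{1+\lambda}$ increases by at most $\frac{1+2\lambda}{\lambda}\log\frac1{1-w}\le M\eta$. □

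### C. A Tail Estimate

**Lemma 6.** *Let $S=\sum_jX_j$ be a nonconstant finite sum of independent variables. Let $\lambda\ge0$, and suppose that $\psi(t)=\log\mathbb Ee^{tS}$ is finite near $[0,\lambda]$. Define $d\mathbb P_t=e^{tS-\psi(t)}d\mathbb P$, and assume that*

$$\sum_j\mathbb E_t|X_j-\mathbb E_tX_j|^3\le\kappa\,\psi''(t)\qquad(0\le t\le\lambda).\tag{19}$$

*Put $x=\psi'(\lambda)$ and $z=\sqrt{2(\lambda x-\psi(\lambda))}$. Then, for an absolute constant $A$,*

$$\mathbb P(S>x+A\kappa)\le\bar\Phi(z)\le\mathbb P(S>x-A\kappa).$$

*Proof.* Rescale so that $\kappa=1$, and take $A\ge23$ large. Put $\sigma^2=\psi''(\lambda)$, $u=\lambda\sigma$ and $h=A/\sigma$, so that $uh=A\lambda\ge\lambda$. Define

$$\Theta(u)=e^{u^2/2}\bar\Phi(u)=\int_0^\infty e^{-uy}\varphi(y)\,dy.$$

This function is decreasing and convex, $u\Theta(u)$ is increasing, and $\Theta(u)\ge e^{-u}/2$ by Jensen's inequality.

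By (19), $|\psi'''|\le\psi''$ on $[0,\lambda]$. Since $z^2/2=\int_0^\lambda t\psi''(t)\,dt$, we get $e^{-\lambda/2}u\le z\le e^{\lambda/2}u$. Hence

$$e^{-\lambda/2}\Theta(u)\le\Theta(z)\le e^{\lambda/2}\Theta(u).$$

With $Y=S-x$, we have $\mathbb P(S>x+y)=e^{-z^2/2}N(y)$, where $N(y)=\mathbb E_\lambda[e^{-\lambda Y};Y>y]$. The goal is therefore $N(A)\le\Theta(z)\le N(-A)$.

*Case $h\ge5$.* Chebyshev's inequality gives $N(A)\le e^{-uh}/25\le e^{-\lambda/2}\Theta(u)\le\Theta(z)$.

For the other bound, let $t$ be the least point of $[0,\lambda]$ with $\psi'(t)\ge x-A/2$. Integrating $|\psi'''|\le\psi''$ gives $\psi''(t)\le\sigma^2+A/2\le A^2/16$. So the event $|S-\psi'(t)|<A/2$ has $\mathbb P_t$-probability at least $3/4$.

On this event $S>x-A$. Also $tS\le tx$, because either $t=0$ or $\psi'(t)=x-A/2$. Therefore

$$\mathbb P(S>x-A)\ge\tfrac34e^{\psi(t)-tx}\ge\tfrac34e^{-z^2/2}\ge\bar\Phi(z).$$

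*Case $h<5$.* By the Berry–Esseen theorem, replacing $Y$ by $\mathcal N(0,\sigma^2)$ changes the $\mathbb P_\lambda$-probability of any interval by at most $2/\sigma$. The same bound then holds for the expectation of any unimodal function with values in $[0,1]$. Hence

$$N(A)\le e^{-uh}\big(\Theta(u+h)+2h/A\big).$$

Treating $u\ge1$ and $u<1$ separately gives

$$(1+uh/2)\Theta(u)-\Theta(u+h)\ge h\min\{\Theta(1)/2,\,|\Theta'(6)|\}\ge2h/A$$

for large $A$. Thus $N(A)\le e^{-uh/2}\Theta(u)\le\Theta(z)$.

For the other bound, use the unimodal function $\min\{1,e^{-\lambda(y+1/2)}\}\mathbf 1\{y>-A\}$. It gives

$$e^{-\lambda/2}N(-A)\ge\frac{\varphi(5)(A-1/2)}\sigma+\int_0^\infty e^{-uy}\varphi\Big(y-\frac1{2\sigma}\Big)dy-\frac2\sigma.$$

The integral is at least $\Theta(u)-1/\sigma$, since $\|\varphi'\|_1<1$. For large $A$, we conclude that $N(-A)\ge e^{\lambda/2}\Theta(u)\ge\Theta(z)$. □

### D. Proof of Lemma 5

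Let $\xi$ be an independent unit exponential variable, and put $S=\sum_jL_j-\xi$. Then (12) reads $\mathbb P(S>\hat\varepsilon)=\delta$. The cumulant generating function of $S$ is $\psi(t)=\sum_j\psi_j(t)-\log(1+t)$.

The function $I(t)=t\psi'(t)-\psi(t)=D(\mathbb P_t\|\mathbb P)$ increases strictly from $0$ to $\infty$. Choose $\lambda\ge0$ with $I(\lambda)=z_\delta^2/2$. By convexity,

$$\psi'(\lambda)=\inf_{t>0}\frac{\psi(t)+z_\delta^2/2}t\in[b-1,b].$$

Lemma 6 thus gives $|\hat\varepsilon-b|\le1+A\kappa$ for any $\kappa$ satisfying (19).

(a) Under $\mathbb P_t$, the variable $\xi$ is exponential with rate $1+t$. Its third absolute central moment is at most three times its variance. Since $|L_j|\le\tau$, we may take $\kappa=3\tau$.

(b) Call an index *good* if it satisfies (13). By (8), a good index has

$$\mathbb E[e^{L_j};L_j\le0]\ge\pi_0:=\tfrac12e^{-8\tau_0-4}.$$

Tilting by $t_0$ multiplies the probability of $\{L_j\le0\}$ by at most $e^{-t_0K/2}$. Pinsker's inequality, summed over the good indices, gives

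$$I(t_0)\ge kE_1,\qquad E_1:=\pi_0^2\big(1-e^{-t_0K/2}\big)^2.$$

Hence $\lambda\le t_0$, and it suffices to check (19) for $t\le t_0$.

For $0\le t\le\rho=12t_0$, Jensen's inequality gives $1\le\mathbb Ee^{tL_j}\le H_j^{t/\rho}$. Using (8) for the negative part of $L_j$, we get for $t\le t_0$

$$\mathbb E_t|L_j-\mathbb E_tL_j|^3\le8\,\mathbb E\big[|L_j|^3e^{tL_j}\big]\le M\,\mathbb Ee^{2t_0L_j}\le MH_j^{1/6}.$$

By concavity, the left side of (19) is at most $MkH^{1/6}$.

For a good index, the Cauchy–Schwarz inequality gives

$$\frac K2\le\frac{\mathbb Ee^{t_0L_j}-1}{t_0}\le\mathbb E\big[(L_j)_+e^{t_0L_j}\big]\le\big(\mathbb E(L_j)_+^2\big)^{1/2}H_j^{1/12}.$$

Write the variance as half the mean squared difference of two independent copies. This yields

$$\operatorname{Var}_t(L_j)\ge\mathbb E_t\big[(L_j)_+^2\big]\,\mathbb P_t(L_j\le0)\ge\pi_0H_j^{-1/6}\,\mathbb E(L_j)_+^2\ge\tfrac14\pi_0K^2H_j^{-1/3}.$$

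By Markov's inequality, at least $k/4$ good indices have $H_j\le4H$. Thus $\psi''(t)\ge kH^{-1/3}/M$, and (19) holds with $\kappa=M\sqrt H$. Since $H\ge1$, part (b) follows. □
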